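# Min-max Post-contingency Optimal Power Flow with Fixed Voltages: Globally Optimal Homotopy Paths and Equivalence to Simple Stochastic Games

Claude

*Autonomous unpublished manuscript*

After a line or a generator fails, the operator needs an operating point that violates power balance as little as possible. Homotopy methods can follow the global solution of this nonconvex problem if that solution moves continuously while the failure is phased in. We prove this continuity for arbitrary connected networks, meshed and lossy, at any loading, in the following model. Voltage magnitudes are fixed, reactive limits are not imposed, and each angle limit is at most $\tan^{-1}(X/R)$. Bus shortages are minimized lexicographically, largest first, with no penalty on surplus. The problem then has exactly one local minimizer, which depends continuously on the data and has a combinatorial certificate. In contrast, every smooth nonaffine penalty summed over the buses, including least squares, can make the global solution jump on four buses.

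We also determine the complexity of minimizing the largest shortage in this model. Accuracy $\epsilon$ is reached with $O(1/\epsilon)$ shortest-path computations, with an explicit constant. It can be reached in time polynomial in the input size and $\log(1/\epsilon)$ if and only if simple stochastic games can be solved in polynomial time. The hard instances have identical lossless lines with $90^\circ$ limits.

*Key words:* Power systems, optimal power flow, homotopy methods, contingency analysis, stochastic games

## 1. Introduction

Optimal power flow (OPF) with the AC equations is NP-hard, even with fixed voltage magnitudes [2, 3]. Its nonconvexity also matters in practice, since standard benchmarks have local solutions whose costs differ by as much as 30% [4].

Most guarantees of global optimality come from convex relaxation [5]. Under suitable conditions, relaxations are exact on trees [6, 7] and on meshed networks with enough phase shifters [8]. Zhou and Low [9] showed that a condition for exactness also excludes spurious local optima. For lossless meshed networks, a convex energy function solves the power flow equations when the injections are given [10]. For networks of bounded treewidth, OPF can be solved to tolerance $\epsilon$ in time polynomial in the network size and $1/\epsilon$ [11]. These results do not cover a general meshed network that an outage has made infeasible.

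Park, Glista, Lavaei and Sojoudi [1] proposed a homotopy method for that situation. They minimize the squared violations of power balance while removing the failed component gradually. Their main hypothesis, Assumption (A1), is that a global minimizer moves continuously along the homotopy path. With additional regularity, they prove that $O(\log(1/\epsilon))$ quadratic programs suffice. They support (A1) by showing that, under rank conditions and a linear perturbation, the parameters with several global minimizers have measure zero.

Two questions remain. First, a set of measure zero can separate the parameter space, so when does (A1) actually hold? Second, the constant in $O(\log(1/\epsilon))$ depends on the network, so can it be polynomial in the network size?

We answer both questions for networks with fixed voltage magnitudes, no reactive limits, and angle limits within the range where line flows are monotone. The topology, the losses and the loading are otherwise arbitrary.

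1. If shortages are minimized largest first, with surplus unpenalized, then there is only one local minimizer, and it is continuous along every homotopy path within the model (Theorem 1).
2. No smooth nonaffine penalty summed over the buses has this continuity property (Theorem 2).
3. The largest shortage can be minimized to accuracy $\epsilon$ by $O(1/\epsilon)$ shortest-path computations started from the base case (Theorem 3).
4. Minimizing it to a prescribed number of digits is polynomial-time equivalent to solving simple stochastic games (Theorem 4).

By the last result, this OPF problem is not NP-hard unless NP = coNP. However, a polynomial-time version of the $O(\log(1/\epsilon))$ bound for the whole model would settle a problem posed by Condon in 1992 [18].

Section 2 reviews the tools that we use. Section 3 states the problem, and Section 4 describes the methods. Section 5 presents the results, and Section 6 concludes. The proofs are in the Appendix.

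### 1.1. Notations

The network is a connected simple graph $\mathcal G(\mathcal V,\mathcal E)$ with $n\ge2$ buses and $m$ lines. The set of neighbors of bus $i$ is $\mathcal N(i)$. Bus $i$ has voltage $|v_i|e^{\mathbf j\theta_i}$, and $\theta_{ij}=\theta_i-\theta_j$. Inequalities, maxima and minima of vectors are taken entrywise. A scalar added to a vector is added to every entry. We write $\operatorname{osc}(x)=\max_ix_i-\min_ix_i$, and $x^\downarrow$ is $x$ sorted in nonincreasing order. The clipped sine $\operatorname{sn}t$ equals $\sin t$ for $|t|\le\pi/2$ and $\operatorname{sign}t$ otherwise.

## 2. Homotopy, Monotone Networks and Games

Jumps of global minimizers are a classical obstacle in parametric optimization [12]. We exclude them by using the order structure of the power flow equations. The underlying comparison principle is standard for nonlinear networks [13] and in nonlinear Perron–Frobenius theory [14]. Lexicographic optimality is well understood for max-balanced graphs [15] and for polymatroids [16]. Our certificate adapts the end components of Markov decision processes [17].

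A *simple stochastic game* is a finite directed graph with two sinks, whose payoffs are 0 and 1. Every other vertex has two successors, and the next vertex is chosen by a maximizer, by a minimizer or by a fair coin. The value $\operatorname{val}(v)$ is the probability of reaching the 1-sink from $v$ under optimal play. A game is *stopping* if a sink is reached almost surely under all strategies. We use three published facts [18, 19].

- **(G1)** Both players have optimal positional strategies. At each non-sink vertex, the value is the maximum, minimum or mean of the values of its successors, according to the type of the vertex.
- **(G2)** The values of a stopping game with $N$ vertices are rational, with denominators at most $4^N$.
- **(G3)** Computing the values of a game is polynomial-time equivalent to deciding whether $\operatorname{val}(v)>1/2$ in a stopping game. This decision problem is in NP $\cap$ coNP.

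Mean-payoff games reduce to these games [20]. To our knowledge, no polynomial-time algorithm is known for either.

Systems of *piecewise linear* monotone inequalities are known to correspond to games [21, 22, 23]. We extend this correspondence to the smooth AC equations, in both directions and with exponentially small error. One direction uses a monotone form of Yarotsky's folding approximation of the square [24].

## 3. Formulation of the Contingency-OPF

Let line $(i,j)$ have series admittance $y_{ij}=g_{ij}+\mathbf jb_{ij}$ with $g_{ij}\ge0>b_{ij}$. Define
$$a_{ij}=|y_{ij}||v_i||v_j|>0,\qquad \psi_{ij}=\tan^{-1}(g_{ij}/|b_{ij}|).$$
The real power sent from $i$ to $j$ is $g_{ij}|v_i|^2+a_{ij}\sin(\theta_{ij}-\psi_{ij})$. We make two assumptions throughout.

- **(M1)** All voltage magnitudes are fixed, and reactive limits are not imposed.
- **(M2)** Every line has an angle limit satisfying $0<\Theta_{ij}\le\pi/2-\psi_{ij}$.

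The formulation in [1] fixes the magnitudes at all buses that have not reached a reactive limit. Assumption (M2) is the angle condition of its two-bus example and of [7]. It makes each flow strictly increasing in $\theta_{ij}$ on the set
$$\Psi=\{\theta\in\mathbb R^n:\ |\theta_{ij}|\le\Theta_{ij}\ \ \forall(i,j)\in\mathcal E\}.$$

Let $P_i$ be the set point of bus $i$, namely its scheduled generation minus its demand and minus the terms that do not depend on $\theta$. Given weights $c_i>0$, the *shortage* at bus $i$ is
$$s_i(\theta)=c_i\Big(\sum_{j\in\mathcal N(i)}a_{ij}\sin(\theta_{ij}-\psi_{ij})-P_i\Big).\tag{1}$$
In the notation of [1], $s_i=-c_i\sigma_i^p$. The quadratic penalty in [1] is meant to prevent a large violation from concentrating at a few buses. We impose this goal directly on the shortages:
$$[\text{ contingency-OPF }]\qquad \operatorname*{lexmin}_{\theta\in\Psi}\ s(\theta)^\downarrow.\tag{2}$$
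That is, we minimize the largest shortage, then the second largest, and so on. A *local minimizer* is a point with no lexicographically better feasible point in some neighborhood. Since adding a constant to $\theta$ changes nothing, statements on uniqueness and continuity use the normalization $\theta_1=0$. This normalization makes $\Psi$ compact.

The first component of the optimal vector is
$$s^*=\min_{\theta\in\Psi}\max_is_i(\theta).\tag{3}$$
For example, if $1/c_i$ is the load at bus $i$, then a positive $s^*$ is the smallest uniform fraction of load that must be shed. Surplus is not penalized, as in the load over-satisfaction models of [5, 8]. Corollary 2 shows that (3) has a solution in which only the sending ends of congested lines fall below the common level $s^*$.

## 4. Methods

### 4.1. Homotopy for Line and Generator Outages

Collect the data in $\lambda=(a,\psi,\Theta,c,P)$. A *homotopy path* is a continuous curve $\lambda(t)$, $t\in[0,1]$, of data satisfying the conditions of Section 3 on a fixed graph.

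Let $\theta^o$ be any base-case power flow solution within the angle limits. Consider an outage of any set of lines and generators that leaves the network connected. We replace the failed lines by equivalent injections, as in compensation methods [25]. More precisely, we delete these lines and choose the set points $P^o$ for which $s(\theta^o)=0$ in the surviving network. We then move the set points continuously from $P^o$ to their post-contingency values. Thus every such outage is represented by a homotopy path.

The admittance paths of [1] are also homotopy paths, as long as the admittances stay nonzero and (M2) holds.

### 4.2. Implementation for the Largest Shortage

Let $d_{ij}$ be the shortest-path distance between buses $i$ and $j$ when each line has length equal to its angle limit. Define
$$\Pi(x)_i=\min_j\,(x_j+d_{ij}),\qquad \Lambda=\max_i\,c_i\sum_{j\in\mathcal N(i)}a_{ij}.$$
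One run of Dijkstra's algorithm computes $\Pi(x)$.

---
**Algorithm 1** Minimization of the largest shortage

**Given:** a point $\theta^0\in\Psi$, such as the base-case solution, and an integer $K\ge1$.

1. For $k=0,\dots,K-1$, set $\theta^{k+1}=\Pi\big(\theta^k-s(\theta^k)/\Lambda\big)$.
2. Set $\rho=\max_i(\theta_i^0-\theta_i^K)/K$.
3. Return $\bar\theta=\max_{0\le k<K}(\theta^k+k\rho)$.
---

In each iteration, every bus moves its angle against its shortage, as under droop control. The map $\Pi$ then lowers the sending ends of overloaded lines. The final maximum is a known device from value iteration [14, 23].

## 5. Analysis of Homotopy Paths

### 5.1. Uniqueness and Continuity of the Global Minimizer

An ordered pair $(j,k)$ of adjacent buses is a *saturated arc* if $\theta_{jk}=\Theta_{jk}$.

**DEFINITION 1.** A *pocket of level $\tau$* at $\theta$ is a pair of sets $I\subseteq C\subseteq\mathcal V$ with the following properties.

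1. Every $j\in I$ satisfies $s_j(\theta)\ge\tau$ and $\mathcal N(j)\subseteq C$.
2. The directed graph on $C$ formed by the saturated arcs and by the arcs from each $j\in I$ to its neighbors is strongly connected.

The buses of $I$ are called *interior*. The simplest pocket is a connected region in shortage, together with its neighbors, such that every line entering the region is at its limit.

**THEOREM 1.** *Under (M1) and (M2), the following statements hold.*

*(a) Problem (2) has a unique global minimizer $\theta^*$ and no other local minimizer.*

*(b) A point $\theta\in\Psi$ is this minimizer if and only if every bus $i$ is interior to a pocket of level $s_i(\theta)$. Given the shortages and the saturated arcs, this can be checked in $O(n^2m)$ operations.*

*(c) On a fixed graph, $\theta^*$ is a continuous function of $\lambda$.*

If $s(\theta)=0$, then $I=C=\mathcal V$ is a pocket of level zero. This gives the following consequence.

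**COROLLARY 1.** *Under (M1) and (M2), if the power flow equations have a solution in $\Psi$, then it is the solution of (2). Along every outage path of Section 4.1, the global minimizer of (2) is unique, is continuous and starts at $\theta^o$. Hence Assumption (A1) of [1] holds for (2). A homotopy method that finds a local minimizer at each step finds the global minimizer at each step, for every discretization.*

Lexicographic problems are usually solved through a sequence of min-max problems. These have no spurious local minimizers either.

**PROPOSITION 1.** *Assume (M1) and (M2). Let $S\subseteq\mathcal V$ be nonempty, and let numbers $\tau_j$ be given for $j\notin S$. Every local minimizer of $\max_{i\in S}s_i$ over $\{\theta\in\Psi: s_j(\theta)\le\tau_j\ \forall j\notin S\}$ is a global minimizer.*

**REMARK 1.** On a lossless tree, problem (2) has the same solution as the least-squares problem $\min\sum_ic_i(\sigma_i^p)^2$ of [1], in agreement with [16]. Indeed, the line flows are independent, so least squares saturates every line from a bus of lower shortage to one of higher shortage. Each component of $\{j:s_j\ge\tau\}$ is then the interior of a pocket. Section 5.2 shows that the two problems behave differently once there is a cycle.

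### 5.2. Failure of Additive Penalties: Four-bus Example

Fix $\beta\in(0,\pi/6]$. Consider the lossless cycle on buses $1,2,3,4$, with $c_i=1$ and
$$\Theta_{14}=\beta,\qquad\Theta_{12}=\Theta_{23}=2\beta,\qquad\Theta_{34}=3\beta.\tag{4}$$

**THEOREM 2.** *Let $\varphi:\mathbb R\to\mathbb R$ be continuously differentiable and not affine. There are coefficients $a_{ij}$ for this cycle and a path of set points, along which only $P_2$ changes, such that $\min_{\theta\in\Psi}\sum_i\varphi(s_i(\theta))$ has no continuous selection of global minimizers. The same holds for every path of set points sufficiently close to this one.*

Thus neither small angle limits nor a small perturbation of the path guarantees (A1) for least squares.

The same cycle shows that Theorem 1 does not follow from exactness of a convex relaxation. Take $a_{ij}=1$, and let $P$ be the mean of the injection vectors at $(\beta,\beta,3\beta,0)$ and $(\beta,3\beta,3\beta,0)$. Any relaxation that replaces the set of injection vectors by a convex superset, such as the semidefinite relaxation, reports a largest shortage of at most zero.

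In fact $s^*>0$. The shortages sum to zero, so $s\le0$ would imply $s=0$. Bus 4 then forces $\theta_{14}=\beta$ and $\theta_{34}=3\beta$. Buses 1 and 3 force $\sin\theta_{21}=\sin\theta_{32}=\frac12\sin2\beta<\sin\beta$. This contradicts $\theta_{21}+\theta_{32}=2\beta$.

### 5.3. Convergence and Complexity

**THEOREM 3.** *Assume (M1) and (M2). Let $\theta^*$ be any minimizer in (3), and let $\Delta=\operatorname{osc}(\theta^0-\theta^*)$, which is at most $\pi(n-1)$. Algorithm 1 returns $\bar\theta\in\Psi$ with*
$$\max_is_i(\bar\theta)\le\Lambda\rho\le s^*+\frac{\Lambda\Delta}{K}.$$
*Each iteration takes $O(m+n\log n)$ arithmetic operations and evaluations of the sine.*

Hence $\lceil\Lambda\Delta/\epsilon\rceil$ iterations give accuracy $\epsilon$. This count depends on the network only through the weighted admittance at a single bus and the displacement of the angles from the base case.

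**COROLLARY 2.** *Under (M1) and (M2), problem (3) has a minimizer at which every bus either has shortage exactly $s^*$ or is the tail of a saturated arc.*

We now ask whether $1/\epsilon$ can be replaced by a polynomial in $\log(1/\epsilon)$. Define the problem MIN-SHORTAGE as follows. The input is a network satisfying (M1) and (M2), together with an integer $L$ in unary. The numbers $a_{ij},c_i,P_i$ are rational, and the angles $\psi_{ij},\Theta_{ij}$ are rational multiples of $\pi$. The output is a rational $\theta\in\Psi$ with $\max_is_i(\theta)\le s^*+2^{-L}$.

**THEOREM 4.** *MIN-SHORTAGE and the computation of the values of simple stochastic games are equivalent under polynomial-time Turing reductions. More precisely:*

*(a) MIN-SHORTAGE can be solved in polynomial time with an oracle for the values of such games.*

*(b) From a stopping game with $N$ vertices and a vertex $v_0$, one can construct in polynomial time a network with $O(N^2)$ buses and a rational $\epsilon_0\ge2^{-O(N)}$ with the following property. If $\operatorname{val}(v_0)>1/2$, then $s^*\le0$. Otherwise $s^*>\epsilon_0$. This network has $a_{ij}=1$, $\psi_{ij}=0$, $\Theta_{ij}=\pi/2$ and $c_i=1$ throughout.*

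By (a) and (G3), MIN-SHORTAGE is not NP-hard unless NP = coNP. In comparison, throughput maximization on lossless networks without disposal of surplus is strongly NP-hard [2].

**REMARK 2.** Knowing the base case does not remove the difficulty in (b). Those instances arise from an explicit base case with zero violation, by lowering one set point and raising or keeping the others (Section 7.8). By Corollary 1, their global minimizer is unique and continuous along the entire homotopy. Lossless lines with limit $\pi/2$ are a standard model in contingency studies [26]. The proof of (b) uses this full range, and we claim no hardness for tighter limits.

## 6. Conclusions

For fixed voltage magnitudes, no reactive limits and monotone line flows, the measure of violation determines whether homotopy is reliable. Lexicographic minimization of shortages has a single, continuously moving local minimizer on every connected network, whereas smooth nonaffine additive penalties can jump. The largest shortage is easy to minimize to moderate accuracy. At high accuracy, the problem is exactly as hard as simple stochastic games. Our upper bounds on complexity concern the largest shortage rather than the whole lexicographic vector. Variable voltage magnitudes and reactive limits are not covered.

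## 7. Appendix

### 7.1. A Local-to-global Lemma

For a nonconstant $\delta\in\mathbb R^n$, define
$$A(\delta)=\{i:\delta_j>\delta_i\text{ for some }j\in\mathcal N(i)\},$$
$$B(\delta)=\{i\notin A(\delta):\delta_j<\delta_i\text{ for some }j\in\mathcal N(i)\}.$$
Both sets are nonempty, because some line leaves the set on which $\delta$ is largest. Call a nonconstant $\delta$ *admissible at $\theta$* if $\delta_i\le\delta_j$ for every saturated arc $(i,j)$.

**LEMMA 1.** *Let $\theta\in\Psi$.*

*(a) If $\theta'\in\Psi$ and $\delta=\theta'-\theta$ is nonconstant, then $\delta$ is admissible at $\theta$. Moreover, $s_i(\theta')>s_i(\theta)$ on $B(\delta)$, and $s_i(\theta')=s_i(\theta)$ outside $A(\delta)\cup B(\delta)$.*

*(b) If $\delta$ is admissible at $\theta$, then every neighborhood of $\theta$ contains a point $\hat\theta\in\Psi$ with $s_i(\hat\theta)<s_i(\theta)$ on $A(\delta)$ and $s_i(\hat\theta)=s_i(\theta)$ outside $A(\delta)\cup B(\delta)$.*

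*Proof.* (a) The angle difference on a saturated arc cannot increase, so $\delta$ is admissible. For $i\in B$, no difference $\theta_{ij}$ decreases and at least one increases, so (M2) gives the strict inequality. For $i\notin A\cup B$, none of these differences changes.

(b) Let $\delta^1>\dots>\delta^r$ be the distinct entries of $\delta$, and let $U_k=\{i:\delta_i\ge\delta^k\}$. For $k=1,\dots,r-1$ in turn, raise the angles in $U_k$ by some $\epsilon_k>0$. A difference $\theta_{ij}$ increases only if $\delta_i>\delta_j$, and such arcs are not saturated. Hence all the resulting points lie in $\Psi$ when $\sum_k\epsilon_k$ is small. The shortages outside $A\cup B$ never change.

For $i\in A$, let $k$ be the first index for which $U_k$ contains a neighbor of $i$. Then $i\notin U_k$. The earlier steps leave $s_i$ unchanged, and step $k$ decreases it strictly. By continuity, each $\epsilon_k$ can be chosen small enough to preserve all the strict decreases obtained before it. ∎

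### 7.2. Proof of Theorem 1

Call $\theta\in\Psi$ *balanced* if
$$\max_{i\in B(\delta)}s_i(\theta)\ge\max_{i\in A(\delta)}s_i(\theta)\quad\text{for every }\delta\text{ admissible at }\theta.\tag{5}$$
We use the following elementary fact. If $x$ and $x'$ agree outside a set $S$ and $\max_Sx<\max_Sx'$, then $x^\downarrow$ is lexicographically smaller than $(x')^\downarrow$.

*Part (a).* A global minimizer exists, since we can minimize the continuous functions $s^\downarrow_1,\dots,s^\downarrow_n$ successively over nested compact sets.

Suppose that (5) fails for some $\delta$. For the points $\hat\theta$ of Lemma 1(b) that are close enough to $\theta$, we have $\max_{A\cup B}s(\hat\theta)<\max_{A\cup B}s(\theta)$. These points are better than $\theta$. Hence every local minimizer is balanced.

Now let $\theta$ be balanced, and let $\theta'\in\Psi$ with $\delta=\theta'-\theta$ nonconstant. By (5) and Lemma 1(a),
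$$\max_{A\cup B}s(\theta)=\max_Bs(\theta)<\max_Bs(\theta')\le\max_{A\cup B}s(\theta').$$
The other shortages agree, so $\theta$ is strictly better than $\theta'$. Thus a balanced point is the unique global minimizer.

*Part (b).* Suppose that the pockets exist but that (5) fails for some $\delta$. Choose $i\in A$ with $s_i>\max_Bs$, and a pocket $(I,C)$ of level $s_i$ with $i\in I$. Then $I\cap B=\emptyset$.

Let $j$ maximize $\delta$ over $C$. By admissibility, a saturated arc from $j$ within $C$ leads to another maximizer. If $j\in I$, then $\mathcal N(j)\subseteq C$ gives $j\notin A$. Since also $j\notin B$, all neighbors of $j$ are maximizers. Strong connectivity now shows that $\delta$ is constant on $C$. This contradicts $i\in A$.

Conversely, let $\theta$ be balanced, and fix $i$. We maintain an ordered partition of $\mathcal V$ into blocks, together with a set $I$. Initially there is one block, and $I=\{j:s_j\ge s_i\}$. Each round has two steps.

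1. Split each block into the strongly connected components of the directed graph of Definition 1 on that block. Order the components so that no arc leads backward.
2. Delete from $I$ every bus that has a neighbor in another block.

Stop after the first round with no deletion. Throughout, no saturated arc leads to an earlier block. At the start of each round, every bus of $I$ has all its neighbors in its own block. Hence every deleted bus has a neighbor in a later block, and later splitting preserves this. At the end, $(I\cap C,C)$ is a pocket of level $s_i$ for every block $C$.

Suppose that $i$ was deleted, and let $\delta_j$ be the position of the final block of $j$. Then $\delta$ is admissible, and $i\in A(\delta)$. A bus with $s_j\ge s_i$ lies in $A$ if it was deleted, and outside $A\cup B$ otherwise. Therefore $\max_Bs<s_i$, contradicting (5). So $i$ is interior to a pocket of level $s_i$.

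The procedure therefore retains every $i$ exactly when $\theta$ is optimal. It takes $O(n)$ rounds of $O(m)$ operations for each $i$.

*Part (c).* Let $\lambda^k\to\lambda$. The normalized minimizers $\theta^k$ are bounded. Consider any convergent subsequence. Its limit $\theta$ is feasible for $\lambda$. An arc that is unsaturated at $(\theta,\lambda)$ is unsaturated at $(\theta^k,\lambda^k)$ for large $k$. Hence any $\delta$ admissible at $\theta$ is eventually admissible at $\theta^k$. The sets $A(\delta)$ and $B(\delta)$ do not depend on the data, so (5) passes to the limit. Thus $\theta$ is the unique minimizer for $\lambda$. ∎

### 7.3. Proof of Proposition 1

Let $\theta$ and $\theta'$ be feasible, with $\theta'$ strictly better. Apply both parts of Lemma 1 to $\delta=\theta'-\theta$. On $B$ we have $s_i(\theta)<s_i(\theta')$, so $s_i(\hat\theta)<s_i(\theta')$ when $\hat\theta$ is close to $\theta$. Hence every bus satisfies $s_i(\hat\theta)<s_i(\theta)$ or $s_i(\hat\theta)\le s_i(\theta')$. The point $\hat\theta$ is therefore feasible and strictly better than $\theta$. ∎

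### 7.4. Proof of Theorem 2

The range of $\varphi'$ contains an interval $[\mu-\eta,\mu+2\eta]$ with $\eta>0$. Put $\kappa(K)=(\varphi'(K)-\mu)/\eta$. Choose $K_1,K_3,K_4$ at which $\kappa$ equals $-1,1,2$, respectively. Let $K_2$ run through a compact interval $J$ at whose endpoints $\kappa$ has opposite signs. Set $P_i=-K_i$ and
$$a_{12}=a_{23}=\epsilon,\qquad a_{14}=\epsilon M/3,\qquad a_{34}=\epsilon M.$$
Fix $M$, and write $\kappa=\kappa(K_2)$. As $\epsilon\to0$, the function $\sum_i(\varphi(s_i)-\varphi(K_i))/(\epsilon\eta)$ converges uniformly on $\Psi\times J$ to
$$-M(\sin\theta_{14}+\sin\theta_{34})+(1-\kappa)\sin\theta_{32}+(1+\kappa)\sin\theta_{21}.\tag{6}$$

Now let $M\to\infty$ along a sequence on which $K_2$ converges. Every limit of minimizers of (6) lies on the face $\theta_{14}=\beta$, $\theta_{34}=3\beta$, and it minimizes the last two terms over that face. Put $\xi=\theta_2-(\theta_1+\theta_3)/2$. On the face, $\xi$ ranges over $[-\beta,\beta]$, and the last two terms equal
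$$2\sin\beta\cos\xi+2\kappa\cos\beta\sin\xi.$$
The minimizer is $\xi=-\beta\operatorname{sign}\kappa$ if $\kappa\ne0$. If $\kappa=0$, the minimizers are $\xi=\pm\beta$.

By compactness, we can choose first $M$ large and then $\epsilon$ small so that the global minimizers of the original problem have two properties:

- They satisfy $\xi\ne0$ for every $K_2\in J$.
- They satisfy $\xi>0$ at one endpoint of $J$ and $\xi<0$ at the other.

No continuous selection has both properties. Limits of global minimizers are global minimizers, so both properties persist under uniformly small changes of the path. ∎

### 7.5. Proofs of Theorem 3 and Corollary 2

The set $\Psi$ is closed under entrywise maxima. The map $\Pi$ preserves order, takes values in $\Psi$, fixes $\Psi$ pointwise and satisfies $\Pi(x)\le x$. By (M2) and the definition of $\Lambda$, the Jacobian of $G(\theta)=\theta-s(\theta)/\Lambda$ is nonnegative on the convex set $\Psi$. Hence $F=\Pi\circ G$ is an order-preserving map of $\Psi$ into itself. It also commutes with the addition of constants.

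Shift $\theta^*$ so that $\theta^0-\Delta\le\theta^*\le\theta^0$. Since $s(\theta^*)\le s^*$, we have $F(\theta^*)\ge\theta^*-s^*/\Lambda$. Induction gives
$$\theta^K\ge\theta^*-Ks^*/\Lambda\ge\theta^0-\Delta-Ks^*/\Lambda.$$
Therefore $\Lambda\rho\le s^*+\Lambda\Delta/K$.

Next, $\bar\theta\in\Psi$ and $\theta^K+K\rho\ge\theta^0$. Since $F$ preserves order,
$$G(\bar\theta)+\rho\ge F(\bar\theta)+\rho\ge\max_{1\le k\le K}(\theta^k+k\rho)\ge\bar\theta.$$
This says that $s(\bar\theta)\le\Lambda\rho$, which proves the theorem.

For the corollary, apply Brouwer's theorem to $\theta\mapsto F(\theta)-F(\theta)_1$ on the normalized set $\Psi$. We obtain $\theta$ and $\rho$ with $F(\theta)=\theta-\rho$. Started at $\theta$, Algorithm 1 returns $\theta$ and this $\rho$ for every $K$. Hence $\max_is_i(\theta)=\Lambda\rho=s^*$.

If $s_i(\theta)<s^*$, then $F(\theta)_i<G(\theta)_i$. So some $j\ne i$ satisfies
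$$\theta_i-\rho=G(\theta)_j+d_{ij}\ge\theta_j-\rho+d_{ij}.$$
Every arc on a shortest path from $i$ to $j$ is then saturated. ∎

### 7.6. Monotone Circuits for the Sine

A *circuit* is an acyclic network of gates. Each gate outputs the maximum, the minimum or a convex combination of two earlier values, or an earlier value plus a constant. A circuit with inputs $(z,x)$ *represents* $f:\mathbb R\to\mathbb R$ if its output is $x+f(z-x)$. Every represented function is nondecreasing and 1-Lipschitz.

**LEMMA 2.** *For every $N\ge1$, one can construct in time polynomial in $N$ a circuit with $O(N^2)$ gates and dyadic constants that represents a function within $O(N4^{-N})$ of $t-\frac14\operatorname{sn}t$, uniformly on $\mathbb R$.*

*Proof.* The functions $0$ and $t$ are represented. Represented functions are closed under maxima, minima, addition of constants and composition, and the sizes of the circuits add up to within one gate.

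If $f$ is represented, then $t-f(t)$ is represented by a circuit of the same size. To see this, exchange maxima with minima and negate the constants. The output becomes $x-f(x-z)$. Exchanging the two inputs then gives $z-f(z-x)$.

We first approximate squares. Let $Q_r(p,q)=\frac{p+q}2+\frac{(p-q)^2}{4r}$. Expanding both sides shows that
$$Q_r(p,q)=Q_{r/4}\Big(\max\{p,q\}-\frac r4,\ \frac{p+q}2\Big)+\frac r{16}.\tag{7}$$
If $|p-q|\le r$, then the new arguments differ by at most $r/4$. Apply (7) $k$ times, and replace the last $Q$ by the mean of its arguments. This uses $O(k)$ gates and has error at most $r4^{-k}$. Moreover,
$$Q_{R/2}(z-R/2,\,x)+\frac R8=x+\frac{(z-x)^2}{2R}.$$
Hence both $t^2/(2R)$ and $t-t^2/(2R)$ are represented on $[0,R]$ with error at most $R4^{-k}$.

Now put $u=\min\{\pi,\max\{0,t+\pi/2\}\}$ and $w_j=\frac12\,4^j\sin^2(u/2^{j+1})$. Then $w_0=(1+\operatorname{sn}t)/4$. For $j\ge1$, the double-angle formula gives
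$$w_{j-1}=w_j-\frac{w_j^2}{2\cdot4^{j-1}},\qquad0\le w_j\le4^{j-1}.$$
Also $|w_N-u^2/8|\le2\cdot4^{-N}$, because $0\le x^2-\sin^2x\le x^4/3$.

Compute $u$ with the constants rounded to within $4^{-N}$. Then approximate $u^2/8$, using $R=4$, and the $N$ steps of the recursion, using $R=4^{j-1}$. Take $k=2N$ each time. Every stage is 1-Lipschitz, so the errors add up to $O(N4^{-N})$. Finally, subtract $1/4$ and pass from $f(t)$ to $t-f(t)$. ∎

### 7.7. Proof of Theorem 4(a)

Extend (1) to $\mathbb R^n$ by replacing $\sin$ with $\operatorname{sn}$. For a rational threshold $\tau$, define
$$T_i(\theta)=\min\Big\{\theta_i-\frac{s_i(\theta)-\tau}{4\Lambda},\ \min_{j\in\mathcal N(i)}(\theta_j+\Theta_{ij})\Big\}.$$
Then $\theta\le T(\theta)$ if and only if $\theta\in\Psi$ and $s(\theta)\le\tau$. Up to a constant, the first term is a convex combination of $\theta_i$ and the expressions $\theta_i-\frac14\operatorname{sn}(\theta_{ij}-\psi_{ij})$, the latter with weights $c_ia_{ij}/\Lambda$. Thus $T$ preserves order and commutes with the addition of constants. Lemma 2, with $z=\theta_i$ and $x=\theta_j+\psi_{ij}$, approximates $T$ to any number of digits by a circuit of polynomial size.

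Let $\rho\in(0,1)$ be dyadic, and define
$$H(\theta)=\min\{0,\max\{-2n,\ T(\theta)+\rho\}\}.$$

*Step 1: One game yields a point $\hat\theta\in[-2n,0]^n$ with $\|\hat\theta-H(\hat\theta)\|_\infty<\rho$.* Take a circuit approximating $T+\rho$, and round its constants and weights to dyadic numbers. Replace each gate $y+h$ by $(1-\nu)y+\nu(h/\nu)$. Here $\nu$ is a small power of two, and $h/\nu$ is a constant terminal.

On inputs in $[-2n,0]^n$, all values in the original circuit are bounded by a number $W$ of polynomial bit length. Every gate is nonexpansive in the maximum norm, and each replacement adds an error of at most $\nu W$. Hence polynomially many digits, in the input size and $\log(1/\rho)$, make the total error less than $\rho$.

Append the exact clipping to $[-2n,0]$, using two more terminals, and identify the outputs with the inputs. Every solution of the resulting equations gives a point $\hat\theta$ as required.

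Rescale all terminals to dyadic numbers in $[0,1]$ by one increasing affine map. A dyadic convex combination is a chain of fair averages, and each terminal is such a combination of 0 and 1. The equations are now those of a simple stochastic game. By (G1), its values solve them.

We *accept* $\tau$ if $\hat\theta\ge1-2n$.

*Step 2: If $s^*\le\tau$, then $\tau$ is accepted.* Take $\theta\le T(\theta)$, shifted so that its largest entry is $-1$. Since $\theta\in\Psi$, we have $\theta\ge1-2n$. Suppose that $\mu=\max_i(\theta_i-\hat\theta_i)$ is positive and is attained at $i$. Then $\hat\theta_i<-1$ and
$$T_i(\hat\theta)\ge T_i(\theta)-\mu\ge\theta_i-\mu=\hat\theta_i.$$
This gives $H_i(\hat\theta)\ge\hat\theta_i+\rho$, contradicting Step 1. Hence $\hat\theta\ge\theta\ge1-2n$.

*Step 3: An accepted threshold yields a good point.* If $\tau$ is accepted, then $H(\hat\theta)>-2n$, so $\hat\theta\le T(\hat\theta)+2\rho$. Thus $s(\hat\theta)\le\tau+8\Lambda\rho$ and $|\hat\theta_{ij}|\le\Theta_{ij}+2\rho$.

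Let $\Theta_0=\min_{ij}\Theta_{ij}/\pi$, which is rational. The point $\theta=\hat\theta/(1+2\rho/\Theta_0)$ lies in $\Psi$. Its angle differences across lines are within $\pi\rho/\Theta_0$ of those of $\hat\theta$. Hence $s(\theta)\le\tau+12\Lambda\rho/\Theta_0$.

Choose $\rho$ so that the last term is at most $2^{-L-1}$. We have $|s^*|\le\Lambda+\max_ic_i|P_i|$, and every rejected threshold is below $s^*$. Bisection therefore finds, in polynomially many steps, an accepted $\tau\le s^*+2^{-L-1}$. Step 3 gives the required output. ∎

### 7.8. Proof of Theorem 4(b)

In this section, all lines are lossless with $a_{ij}=1$ and limit $\pi/2$, and all weights equal one. We use the same letter for a bus and its angle. A *free* bus has a set point equal to its degree, so its shortage is never positive.

**The basic gadget.** Take a free output bus $y$, a set $X$ of one or two free input buses, and parameters $\beta\in[0,\pi/2]$ and $|h|\le1/2$. Put $\alpha=(\pi/2+\beta-h)/3$, so that $\sin\alpha\ge1/3$ and $\cos\alpha\ge1/3$. Add a path $y,z_1,z_2,z_3,z_4$ through four new buses, and join $z_4$ to each input. The set points are
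$$P_{z_1}=-1-\sin\alpha,\qquad P_{z_2}=P_{z_3}=0,\qquad P_{z_4}=\sin\alpha+|X|\sin\beta.$$

The *nominal angles* $z_k=y-\pi/2+(k-1)\alpha$ give zero shortage at $z_1,z_2,z_3$, and they give $z_4=y-h+\beta$. We say that the gadget *admits* the angles of $y$ and $X$ if
$$|y-h+\beta-x|\le\frac\pi2\ \ \forall x\in X,\qquad\sum_{x\in X}\sin(y-h+\beta-x)\le|X|\sin\beta.\tag{8}$$
In that case, the nominal angles respect all limits and produce no positive shortage.

Conversely, suppose that the limits hold and that the four shortages are at most $\epsilon\le1/9$. The constraints at $z_1,z_2,z_3$ give, in turn,
$$\sin(z_{k+1}-z_k)\ge\sin\alpha-k\epsilon\ge0,\qquad k=1,2,3.$$
The sine has slope at least $1/3$ on $[0,\alpha]$, so $z_{k+1}-z_k\ge\alpha-3k\epsilon$. Together with $z_1\ge y-\pi/2$ and the constraint at $z_4$, this yields
$$z_4\ge y-h+\beta-18\epsilon,\qquad\sum_{x\in X}\sin(z_4-x)\le|X|\sin\beta+4\epsilon.\tag{9}$$

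**Linear gadgets.** Take $\beta=0$, let $\bar x$ be the mean of the inputs, and denote the gadget by $[y\le\bar x+h]$. It admits all angles that satisfy this inequality and the range condition in (8). Conversely, (9) implies
$$y\le\bar x+h+10\sqrt\epsilon.\tag{10}$$
To prove this, suppose that $\omega=z_4-\bar x>0$. With two inputs, the sum in (9) is $2\sin\omega\cos d$, where $d$ is half their difference. The limits give $|d|\le\pi/2-\omega$. Hence, with one input or two, the sum is at least $\sin^2\omega$, and so $\omega\le\pi\sqrt\epsilon$. Since $18\epsilon\le6\sqrt\epsilon$, inequality (10) follows.

**Amplifiers.** For $0<r\le1$, the *amplifier of scale $r$* is the gadget with output $x'$, inputs $\{x,y\}$, and parameters $h=0$ and $\beta=\pi/2-2r/3$. Relative to $y$, it can divide a positive input by two and a negative input by three. It cannot make a negative input positive.

**LEMMA 3.** *(a) The amplifier admits $(x-y,\,x'-y)=(t,\,t/2)$ for $0\le t\le r$. It also admits $(x-y,\,x'-y)=(-r,\,-r/3)$.*

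*(b) Let $0<\mu\le r/3$. Suppose that the limits hold and that the shortages in the amplifier are at most $\epsilon\le\mu^2/400$. If $x-y\le-\mu$, then $x'-y\le-\mu/5$.*

*Proof.* Put $q=2r/3$. Condition (8) says that $q+x-x'$ and $q+y-x'$ lie in $[0,\pi]$ and that their cosines sum to at most $2\cos q$.

In the first case of (a), these numbers are $q\pm t/2$, and the sum is $2\cos q\cos(t/2)$. In the second case they are $0$ and $r$, and
$$1+\cos r\le2-\frac{r^2}2+\frac{r^4}{24}\le2-\frac{4r^2}9\le2\cos q.$$

For (b), let $w=z_4-\beta$, so that $x'\le w+18\epsilon$ by (9). The limits place $u_1=q+x-w$ and $u_2=q+y-w$ in $[0,\pi]$. By (9), $\cos u_1+\cos u_2\le2\cos q+4\epsilon$.

Suppose that $w-y\ge-\mu/4$. Then $u_1\le q-3\mu/4$ and $u_2\le q+\mu/4$. Hence
$$\cos u_1+\cos u_2\ge2\cos\Big(q-\frac\mu4\Big)\cos\frac\mu2\ge2\cos q+\frac\mu2\sin\Big(q-\frac\mu4\Big)-\frac{\mu^2}4.$$
Since $7\mu/4\le q-\mu/4\le2/3$, the sine is at least $\mu$. The right side is therefore at least $2\cos q+\mu^2/4$, a contradiction. Thus $x'-y\le-\mu/4+18\epsilon\le-\mu/5$. ∎

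**Maximum gadgets.** Fix
$$\eta=2^{-4N-6},\qquad M=8N+12,\qquad\epsilon=(\eta\,5^{-M}/20)^2,$$
so that $(2/3)^M\le\eta$. To encode $y\le\max\{u,\tilde u\}$, add free buses $x_0,\dots,x_M$ and the gadget $[x_0\le u+\eta]$. For each $0\le k<M$, add an amplifier of scale $3^{-k}$ with inputs $\{x_k,y\}$ and output $x_{k+1}$. Build a second chain $\tilde x_0,\dots,\tilde x_M$ from $\tilde u$ in the same way. Finally, add $[y\le(x_M+\tilde x_M)/2]$.

Suppose that $y,u,\tilde u\in[0,1/4]$ and, say, $y\le u$. Set
$$x_k=y+(2/3)^M2^{-k},\qquad\tilde x_k=y-3^{-k}.$$
The amplifiers admit these angles by Lemma 3(a). The linear gadgets admit them as well. Their range conditions hold, $x_0\le u+\eta$, $\tilde x_0\le\tilde u+\eta$, and $x_M+\tilde x_M=2y$.

Conversely, suppose that the limits hold and that all shortages are at most $\epsilon$. We claim that
$$y\le\max\{u,\tilde u\}+3\eta.\tag{11}$$
Otherwise (10) gives $x_0,\tilde x_0\le y-\eta$. Repeated use of Lemma 3(b) gives $x_M,\tilde x_M\le y-\eta5^{-M}$. The final linear gadget then yields $y\le y-\eta5^{-M}/2$, which is impossible.

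**Encoding the game.** Create a free bus for every vertex, with $o$ for the 0-sink and $e$ for the 1-sink. For a vertex $y$ with successors $u$ and $\tilde u$, add

- a maximum gadget, if $y$ belongs to the maximizer;
- the gadgets $[y\le u]$ and $[y\le\tilde u]$, if $y$ belongs to the minimizer;
- the gadget $[y\le(u+\tilde u)/2]$, if $y$ is a chance vertex.

Put $\gamma=4^{-N}/2$. Add $[e\le o+\frac14]$ and the *query gadget* $[o\le v_0-\frac14(\frac12+\gamma)]$. Discard any components that do not contain $o$; in a stopping game there are none. The network has $O(N^2)$ buses.

Suppose that $\operatorname{val}(v_0)>1/2$. By (G2), $\operatorname{val}(v_0)\ge1/2+\gamma$. Give each game bus $v$ the angle $\operatorname{val}(v)/4$. By (G1) and the constructions above, these angles extend to a point of $\Psi$ with $s\le0$.

Conversely, suppose that some $\theta\in\Psi$ satisfies $s(\theta)\le\epsilon$. Put $f(v)=4(\theta_v-\theta_o)$. By (10) and (11), at each non-sink vertex, $f$ exceeds the relevant maximum, minimum or mean over the successors by at most $12\eta$. Also,
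$$f(o)=0,\qquad f(e)\le1+12\eta,\qquad f(v_0)\ge\tfrac12+\gamma-12\eta.$$

Let the maximizer always move to a successor with larger $f$, and let the minimizer use an optimal positional strategy. Each move decreases $f$ by at most $12\eta$ in expectation. The game is stopping, so from every vertex a sink is reached within $N$ moves with probability at least $2^{-N}$. The expected number of moves is therefore at most $N2^N$. The play ends at $e$ with probability at most $\operatorname{val}(v_0)$. It follows that
$$\operatorname{val}(v_0)\ge\tfrac12+\gamma-12\eta\,(N2^N+2)\ge\tfrac12+\gamma-12\eta\,4^N>\tfrac12.$$

Hence $\operatorname{val}(v_0)\le1/2$ implies $s^*>\epsilon$. Round every set point upward to a rational number, changing it by at most $\epsilon/2$. The statement then holds with $\epsilon_0=\epsilon/2$. One call to MIN-SHORTAGE with $L=O(N)$ distinguishes the two cases, and (G3) completes the equivalence. ∎

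Finally, we justify Remark 2. Give all game buses the angle zero, extend these angles through the maximum gadgets as above, and use nominal angles inside every gadget. This gives an explicit $\theta^o\in\Psi$. Its only positive shortage is at the bus $z_4$ of the query gadget. Taking the injections at $\theta^o$ as the base-case set points gives the base case described in the remark.
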